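# Asymptotically Calibrated Evolutionary Inference from Unaligned Sequences via Poisson Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference of a phylogeny and its evolutionary parameters from unaligned sequences, using the likelihood summed over all multiple alignments. The number of taxa is arbitrary but fixed, the tree is binary, the model is correctly specified, the parameters range over a compact set with the truth in its interior, and the sequence length grows. We prove that maximum likelihood is asymptotically normal and efficient, and that the posterior satisfies a Bernstein–von Mises theorem. Credible intervals therefore attain their nominal coverage in the limit. The topology is unknown, and neither branch lengths nor indel rates need be small. We then show that the posterior over trees and parameters can be reproduced to any fixed accuracy in total variation, in time nearly linear in the sequence length, using only pairwise scans, counts of short windows and a simulator. The constants of this algorithm are not explicit, and depend on the accuracy, the number of taxa and the true parameter. Both results hold for the Poisson Indel Process. They also hold for the long indel model with overlapping indels of bounded or geometric length, when insertion and deletion rates are equal and the data span a Poisson number of zones between conserved sites.

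## 1 Introduction

The main argument for inferring trees and alignments jointly concerns uncertainty. An analysis that conditions on one estimated alignment ignores the errors in it, whereas an analysis based on an indel process can average over alignments. This program began with the TKF91 model [2]. Bouchard-Côté and Jordan [1] advanced it with the Poisson Indel Process (PIP), under which the probability of a given alignment is computable in linear time. One of their objections to heuristic alternatives was the difficulty of calibrating their uncertainty.

Two questions remain. Is the joint posterior itself calibrated? If so, must one sum over alignments to obtain it? For $N$ sequences of length $n$, dynamic programming for this sum takes on the order of $n^N$ steps [4].

The first question is not covered by the theory of hidden Markov models [8], because we are not told which letters were emitted together. Homologous positions drift apart by about $\sqrt n$, so the data are not a time series with a known index. Arribas-Gil, Gassiat and Matias [5] proved that the normalized log-likelihood of two sequences converges, and obtained consistency for certain parameterizations. They could not show that the limit distinguishes substitution parameters when insertions and deletions balance. Arribas-Gil [6] extended this analysis to a known tree. A recent survey [7] still lists the statistical properties of joint methods as a subject for future research, and notes that no method combines scalability, a coherent model and long indels.

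Another line of work avoids the likelihood. Correlations between letter counts in long blocks have been used to recover topologies [9, 10], to locate homologous positions at any deletion probability [11], and to analyze the deletion channel [12]. At low mutation rates, a rough alignment also yields the edit distance in nearly linear time [13]. These results do not describe the posterior, nor how much information such methods discard.

We answer both questions, for a fixed number of taxa and compact parameter sets, in a class of models that share the Poisson representation of the PIP. Theorem 1 shows that joint inference is asymptotically calibrated and efficient. Theorem 3 shows that its conclusions about trees and parameters can be approximated without summing over alignments. The class contains the long indel model [3] with equal insertion and deletion rates, in the form given in Section 2. No finite-state description of the model is needed.

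The central observation is that revealing some cuts in the hidden alignment splits the data into independent pieces. Fisher information is therefore subadditive, which forces the score to be nearly a sum of independent terms. To show that enough information survives, we use block correlation tests at many scales, an idea we take from [11]. We also use classical ideas on information loss [14], likelihood tails [15], one-step estimation [16] and indirect inference [17]. Simulation has previously been used to estimate indel parameters, for example in [18].

Section 2 recalls the two models. Section 3 defines the general class and states the calibration theorem. Section 4 gives the algorithm, and Section 5 discusses limitations. The proofs are in the appendices.

## 2 Background

Fix $N\ge2$ and a finite alphabet $\Sigma$ with at least two letters. A phylogeny $\tau$ is an unrooted binary topology on the leaves $1,\dots,N$, with branch lengths $t_e>0$. We root it at leaf 1. Its total length is $\|\tau\|$, and the distance between two leaves is $t_{uv}$.

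Substitutions follow an irreducible reversible rate matrix $Q$ with stationary law $\pi$, scaled to unit mean rate. The matrix ranges over a smooth family whose parameterization is injective and has injective differential. The Jukes–Cantor, Kimura and general reversible families are examples.

**The PIP.** We take the global description in [1] as the definition. Characters are inserted at rate $\lambda$ along the tree, and a Poisson number with mean $\lambda/\mu$ is placed at the root. Each starts from $\pi$, undergoes substitutions, and is deleted at rate $\mu$. The resulting columns are put in uniformly random order. Let $p(c)$ be the law of one column, and let $\|\nu\|=\lambda(\|\tau\|+1/\mu)$. By Poisson thinning, the numbers of nonempty columns of each type $c$ are independent Poisson variables with means $\|\nu\|p(c)$.

**The long indel model.** Start from a one-sided infinite sequence of independent letters with law $\pi$. For each $k\ge1$, every character inserts $k$ new letters from $\pi$ on its right at rate $\mu_k$. Every character except the first also deletes itself and its $k-1$ right neighbors at rate $\mu_k$. Events may nest and overlap. We allow two parameterizations:

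- $\mu_1,\dots,\mu_{\bar k}$ are free positive parameters and the other rates vanish;
- $\mu_k=\mu(1-z)z^{k-1}$, with $\mu>0$ and $0<z<1$.

The case $\bar k=1$ is TKF91 with equal rates.

Call a root character *conserved* if it is deleted nowhere on the tree. Conserved characters cut the history into i.i.d. *zones*, the analogue on a tree of the chop zones of [3]. Each zone begins with a conserved character. As in [6, 19], we regard the data as cut from a longer sequence at homologous positions. Specifically, we observe the leaf strings of a Poisson number of consecutive zones.

## 3 Poisson Block Models

### 3.1 Poisson process representation

A *block* is a hidden object $\beta$ with a size $|\beta|\ge1$. It determines a string $\beta_v$ of length at most $|\beta|$ at each leaf. For each pair of leaves it also determines an order-preserving partial matching of their positions, which records homology.

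The parameter $\theta$ consists of a topology and a point of an open subset of $\mathbb R^d$. Its first coordinate is a length scale $\kappa>0$. The other coordinates describe the branch lengths, the indel rates and $Q$.

Blocks are placed on the real line as a marked Poisson process with intensity $w_\theta(\beta)$ per unit length, where $w_\theta$ is proportional to $\kappa$. Concatenating the blocks in $[0,s)$, leaf by leaf, gives a tuple of strings $Y^s=(Y^s_1,\dots,Y^s_N)$. We write
$$p^s_\theta(y)=\mathbb P_\theta(Y^s=y).$$
We observe only $Y^n$, and the integer $n$ tends to infinity.

In the PIP, blocks are nonempty columns, $n\kappa=\lambda/\mu$, and $nw_\theta(c)=\|\nu\|p(c)$. Thus $p^n_\theta(y)$ is exactly the alignment probability of [1], summed over all alignments of $y$. In the long indel model, blocks are zones, and $w_\theta$ is $\kappa$ times the law of a zone divided by its mean length at the root.

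### 3.2 Regularity conditions

Fix two leaves $u,v$, and write $a\sim b$ when position $a$ of the first sequence matches position $b$ of the second. Let $\rho_0^{uv}$ be the mean number of matches per unit length of the line. For $i,j\ge1$, let $\rho^{uv}_{ij}$ be the mean number of matches $a\sim b$ for which also $a+i\sim b+j$. Put
$$\Gamma^{uv}(\sigma,\sigma')=\pi_\sigma (e^{t_{uv}Q})_{\sigma\sigma'}-\pi_\sigma\pi_{\sigma'}.$$
Fix a letter $\sigma_*$. Then $\Gamma^{uv}(\sigma_*,\sigma_*)>0$, because $e^{tQ}$ is positive definite on $L^2(\pi)$. Define the family of moments
$$\Psi(\theta)=\Big(\kappa\pi_\sigma,\ \ \rho_0^{uv}\,\Gamma^{uv}(\sigma,\sigma'),\ \ \rho^{uv}_{ij}\,\Gamma^{uv}(\sigma_*,\sigma_*)^2\Big)_{u<v,\ \sigma,\sigma',\ i,j}.$$

We call the model *regular* if the following conditions hold.

**(C1)** For each topology, $w_\theta$ is a positive density with respect to a fixed measure, and is smooth in $\theta$. Locally uniformly in $\theta$, we have $|\partial^\gamma\log w_\theta(\beta)|\le C_\gamma|\beta|$ for every multi-index $\gamma\ne0$, and $\int e^{c|\beta|}w_\theta\le C$ for some $c>0$.

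**(C2)** Every leaf receives on average $\kappa$ letters per unit length. Every tuple of nonempty strings has positive probability.

**(C3)** For each pair of leaves, $\rho^{uv}_0>0$. Given the two lengths and the matching in a block, its matched pairs and unmatched letters are independent. Pairs have law $\pi_\sigma(e^{t_{uv}Q})_{\sigma\sigma'}$, and unmatched letters have law $\pi$.

**(C4)** The map $\Psi$ and its differential are injective.

### 3.3 Calibration

Fix the true parameter $\theta_0$. Define the score, its covariance and its normalization by
$$S^s=\nabla\log p^s_{\theta_0}(Y^s),\qquad J(s)=\operatorname{Cov}(S^s),\qquad \Delta_n=S^n/\sqrt n.$$

**Theorem 1.** *Consider a regular Poisson block model. Let $\Theta$ be a compact parameter set, which may include every topology, with $\theta_0$ in its interior. Take a prior on $\Theta$ whose density is bounded, and is continuous and positive at $\theta_0$. Then the following hold under $\theta_0$ as $n\to\infty$.*

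*(a) The matrix $J(n)/n$ converges to a positive definite matrix $I$, and $\Delta_n\Rightarrow\mathcal N(0,I)$. Uniformly over bounded sets of $h$,*
$$\log\frac{p^n_{\theta_0+h/\sqrt n}(Y^n)}{p^n_{\theta_0}(Y^n)}=h^\top\Delta_n-\tfrac12h^\top Ih+o_P(1).$$

*(b) Any maximizer $\hat\theta$ of the likelihood over $\Theta$ has the true topology with probability tending to one, and*
$$\sqrt n(\hat\theta-\theta_0)=I^{-1}\Delta_n+o_P(1).$$
*Twice the log-likelihood ratio of $\hat\theta$ to $\theta_0$ converges in law to $\chi^2_d$.*

*(c) The total variation distance between the posterior and the law $\mathcal N(\hat\theta,(nI)^{-1})$ on the true topology tends to zero in probability. Wrong topologies have posterior mass $O_P(n^{-m})$ for every $m$.*

By (b) and (c), equal-tailed credible intervals for branch lengths and rates have their nominal coverage in the limit. By (a) and Hájek's convolution theorem [20], the limit law of any regular estimator is $\mathcal N(0,I^{-1})$ convolved with another law. Hence $\hat\theta$ is efficient. Theorem 1 is proved in Appendices A and B.

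**Proposition 2.** *The PIP and both long indel models of Section 2 are regular Poisson block models.*

The proof is in Appendix D.

## 4 Computational Aspects

We now approximate the posterior using only a simulator of the model. The algorithm has two integer tuning constants. The level $q$ determines an accuracy $W=W(q)$ for locating homologous positions, and $K$ is a window length.

**Step 1: anchors.** For each leaf $v\ne1$, scan sequence $v$ against sequence 1 with the tests of Appendix A. The scan assigns to most positions $a$ of sequence 1 an *anchor* $\hat b_v(a)$, typically within $O(W)$ of the homologous location. Put $\hat b_1(a)=a$.

**Step 2: counts.** Let $V(a,a')$ be the tuple whose $v$th row is the part of sequence $v$ in $[\hat b_v(a),\hat b_v(a'))$. Let $\mathcal V$ be the finite set of tuples of nonempty strings of length at most $4K$. For $y\in\mathcal V$ with $K\le|y_1|<2K$, compute
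$$f_n(y)=n^{-1}\#\{a:V(a,a+|y_1|)=y\}.$$
Let $\mathbf f_n$ be the vector formed by these frequencies and $\hat\kappa=|Y_1^n|/n$.

**Step 3: pilot.** Find a rough estimate $\tilde\theta$ by the moment search of Appendix C.

**Step 4: weights.** With $s$ held fixed during differentiation, define
$$g_\theta(y)=\nabla\log p^s_\theta(y)\Big|_{s=|y_1|/\kappa},\qquad
I_K(\theta)=\frac1s\sum_{y\in\mathcal V}\frac{\nabla p^s_\theta(y)\nabla p^s_\theta(y)^\top}{p^s_\theta(y)}\bigg|_{s=K/\kappa}.$$
Let $\chi$ clip each coordinate to $[-W\sqrt K,W\sqrt K]$, and let $e_1$ be the first basis vector. Define a linear map $L_\theta$ by
$$L_\theta\mathbf f_n=\sum_y\frac{\chi(g_\theta(y))}{K|y_1|}f_n(y)+I_K(\theta)e_1\hat\kappa .$$
This involves a finite table of probabilities of short strings. Estimate the table at $\tilde\theta$ by simulation, obtaining $\hat L$ and $\hat I$.

**Step 5: correction.** Simulate data of size $\lceil n\log n\rceil$ at $\tilde\theta$, and apply Steps 1–2 to obtain $\mathbf f^{\rm sim}$. Repeat with each coordinate increased by $n^{-1/4}$, and let $\hat D$ be the matrix of difference quotients. Set
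$$\check\theta=\tilde\theta+(\hat L\hat D)^{-1}\hat L(\mathbf f_n-\mathbf f^{\rm sim}).$$
Output the topology of $\tilde\theta$ and the law $\mathcal N(\check\theta,(n\hat I)^{-1})$.

**Theorem 3.** *Assume the setting of Theorem 1, and let $\varepsilon>0$. Take $q$ sufficiently large, and then $K$ sufficiently large. The thresholds depend on $\varepsilon$, the model, $\Theta$ and $\theta_0$, but not on $n$. For all large $n$, with probability at least $1-\varepsilon$:*

- *the output is within $\varepsilon$ of the posterior in total variation;*
- *$\sqrt n\,|\check\theta-\hat\theta|\le\varepsilon$;*
- *the algorithm simulates sequences of total length $O(n\log^2n)$ and performs $O(n\log^{15}n)$ further arithmetic operations.*

The proof is in Appendix C. The exponents do not depend on $N$, although the implied constants do.

## 5 Discussion

Theorem 1 gives a frequentist justification for summing over alignments. Theorem 3 bears on the comparison between joint and separate inference that motivated [1]. A crude first-stage alignment need lose almost no information about the tree. It suffices to leave the alignment unresolved inside short windows, and to remove the bias of the first stage by applying that stage to simulated data.

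The results have several limits. We do not let the number of taxa grow, and we do not treat misspecification or parameters on the boundary. The exponential moment in (C1) excludes untruncated power laws for indel lengths. Unequal insertion and deletion rates are not covered, and neither is TKF91 with a geometric root length. Finally, the table in Step 4 has size exponential in $NK$, and we have no explicit bound on $K$. Theorem 3 is an asymptotic complexity result, and we have not tested the algorithm on data. A rate of convergence for $J(s)/s$ would be a first step toward a quantitative version.

## A Proofs for the Anchors and Moment Statistics

Fix a compact neighborhood $\Theta'$ of $\Theta$. Constants are uniform over $\Theta'$, and $O(R^{-\infty})$ means $O(R^{-m})$ for every $m$. Put $\operatorname{dist}(\theta,\theta_0)=\min(1,|\theta-\theta_0|)$ when the topologies agree, and $1$ otherwise.

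The complete data in $[0,s)$ have density $\bar p^s_\theta=e^{-s\int w_\theta}\prod_iw_\theta(\beta_i)$. The first derivatives of $\log\bar p^s_\theta$ are centered compound Poisson variables, with $L^p$ norms $O(\sqrt s)$. Higher derivatives have norms $O(s)$. Hence, for $s\ge1$,
$$\|\partial^\gamma\bar p^s_\theta/\bar p^s_\theta\|_p\le C_{\gamma,p}\,s^{|\gamma|/2}.\tag{1}$$
The local bound $w_{\theta'}\le w_\theta e^{C|\theta'-\theta||\beta|}$ and the exponential moment in (C1) justify the differentiations under integrals below.

### A.1 Sums of nearly local variables

*Cell* $i$ consists of the blocks in $[i,i+1)$. The cells are i.i.d., and their total sizes have exponential tails. Let $X$ be a function of the cells that does not vary with $\theta$ and has all moments bounded on $\Theta'$. Write $X_i$ for its translate to cell $i$.

We say that $X$ has *reach* $R_*$ if, for each integer $R\ge R_*$, some function $X^{[R]}$ of cells $-R,\dots,R$ satisfies
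$$\|X-X^{[R]}\|_p=O(R^{-\infty})\quad\text{for every }p.$$

**Lemma 4.** *If $X$ has reach $R_*$, then $\mathbb E_\theta X$ is smooth in $\theta$, and for $p\ge2$,*
$$\Big\|\sum_{i=0}^{n-1}(X_i-\mathbb E_\theta X)\Big\|_p\le\sqrt n\Big(A_p\sqrt{R_*}\,\|X\|_p+\frac C{R_*}\Big),$$
$$|\partial^\gamma\mathbb E_\theta X|\le C\Big(R_*^{|\gamma|/2}\|X\|_2+\frac1{R_*}\Big).$$
*Here $A_p$ depends only on $p$, and $C$ depends on $X$ only through the constants in the definition of reach.*

*Proof.* Suppose first that $X$ depends only on cells $-R,\dots,R$. Translates in one residue class modulo $2R+1$ are independent. The Marcinkiewicz–Zygmund inequality in each class, followed by Cauchy–Schwarz over the classes, bounds the first norm by $A_p\sqrt{nR}\|X\|_p$. By (1), the derivative is at most $CR^{|\gamma|/2}\|X\|_2$. In general, apply these bounds to each term of
$$X=X^{[R_*]}+\sum_{j\ge0}\big(X^{[2^{j+1}R_*]}-X^{[2^jR_*]}\big).\qquad\square$$

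### A.2 Locating homologous positions

Fix two leaves, with two-sided sequences $x$ and $x'$. In each, position 1 is the first letter in cells $\ge0$. The *pattern* records the lengths and matches in every cell, without the letters. If position $a$ of $x$ lies in cell $i$, let $\phi(a)$ be the first position of $x'$ in cells $\ge i$.

Let $\kappa_-,\alpha_-,\gamma_->0$ be lower bounds for $\kappa$, $\rho_0/\kappa$ and $\Gamma(\sigma_*,\sigma_*)$, over $\Theta'$ and all pairs of leaves. Fix an even square $B\ge100/\alpha_-$. At level $r$, put
$$\ell=\ell_r=B^r,\qquad k=\sqrt\ell,\qquad L=2\ell^{3/2},\qquad R_r=\lceil2L/\kappa_-\rceil .$$
We use only levels large enough that $3L^{3/5}\le\ell/B$ and $k\ge2B+30$.

Define
$$U_j(a)=\sum_{i=0}^{\ell-1}\pm\mathbf 1\{x_{a+j\ell+i}=\sigma_*\},$$
with sign $+$ for $i<\ell/2$ and sign $-$ otherwise. Define $U'_j(b)$ from $x'$ in the same way. *Test $r$ accepts $b$ for $a$* if
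$$\sum_{j=10}^{k+9}U_j(a)U'_j(b)\ge\tfrac12\alpha_-\gamma_-k\ell.\tag{2}$$
Starting at $j=10$ leaves the letters near $a$ and $b$ unread.

Let $\mathcal E_r$ be the following event, which concerns the pattern in cells $-R_r,\dots,R_r$.

- The $R_r$ cells on each side of cell 0 contain at least $L$ letters of each sequence.
- No cell contains more than $L^{3/5}$ letters of either sequence.
- In every run of consecutive cells, the two lengths differ by at most $L^{3/5}$, and the number of matches is at least $\alpha_-$ times the length in $x$, minus $L^{3/5}$.

On $\mathcal E_r$, for every $a$ in cell 0 and every match $a'\sim b'$ in these cells,
$$|(b'-\phi(a))-(a'-a)|\le3L^{3/5}\le\ell/B.\tag{3}$$

Let $\mathcal G_r$ be the event that $\mathcal E_r$ holds and that, for every $a$ in cell 0, test $r$

- accepts all $b$ with $|b-\phi(a)|\le2\ell_{r-1}$, and
- rejects all $b$ with $2\ell_r<|b-\phi(a)|\le2\ell_{r+1}$.

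This event depends only on cells $-R_r,\dots,R_r$.

**Lemma 5.** $\mathbb P_\theta(\mathcal G_r^c)\le C\exp(-c\ell_r^{1/4})$.

*Proof.* By (C2), Bernstein's inequality and a union bound, $\mathbb P(\mathcal E_r^c)\le Ce^{-cL^{1/5}}$. Condition on a pattern in $\mathcal E_r$. The variables $U_j$ and $U'_j$ are centered. By (C3), the mean of the sum in (2) is $\Gamma(\sigma_*,\sigma_*)$ times a signed count of the matches joining intervals with the same index $j$.

If $|b-\phi(a)|>2\ell$, then (3) shows that there are no such matches, so the mean is zero.

If $|b-\phi(a)|\le2\ell/B$, matches are displaced by at most $3\ell/B$. At least $\alpha_-k\ell-3L^{3/5}$ of the positions read in $x$ are matched. Each contributes $+1$, unless it is among the $12k\ell/B$ positions near the ends of the half-intervals. The signed count is therefore at least $(\alpha_--25/B)k\ell\ge\frac34\alpha_-k\ell$.

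For concentration, clip each $U_j$ and $U_j'$ at $\pm\sqrt\ell\,k^{1/4}$. By Hoeffding's inequality, clipping changes the sum with probability at most $4ke^{-2\sqrt k}$, and changes its mean by $o(k\ell)$. The clipped sum depends on at most $2k\ell$ independent pairs and single letters. Each can change it by at most $2\sqrt\ell\,k^{1/4}$. McDiarmid's inequality bounds the probability of a deviation of order $k\ell$ by $2e^{-c\sqrt k}$. A union bound over $a$ and $b$ completes the proof. $\square$

Fix a base level $q$, and put $W=\ell_q$. For $r\ge q$, let $b_r(a)$ be the least $b$ within $2\ell_r$ of $\phi(a)$ that is accepted by all the tests $q,\dots,r$. If there is none, give it the value "undefined".

On $\mathcal G_r\cap\mathcal G_{r+1}$ we have $b_{r+1}=b_r$ throughout cell 0. Indeed, test $r$ rejects every new candidate, and test $r+1$ accepts every old one. So $b(a)=\lim_rb_r(a)$ exists almost surely, and
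$$\mathbb P_\theta(b\ne b_r\text{ somewhere in cell }0)\le C\exp(-c\ell_r^{1/4}).\tag{4}$$
The constants do not depend on $q$. On $\bigcap_{r\ge q}\mathcal G_r$, the anchor $b(a)$ is defined and lies within $2W$ of $\phi(a)$.

**The scan.** These anchors can be computed from $Y^n$. Pad the strings with a fixed letter. Let $r_n$ be the least level with $\ell=\ell_{r_n}\ge\log^5n$, and put $c(0)=1$. For $a=1,2,\dots$:

- let $c(a)$ be the least $b$ within $3\ell$ of $c(a-1)$ accepted by test $r_n$, or $c(a-1)$ if there is none;
- let $\hat b(a)$ be the least $b$ within $4\ell$ of $c(a)$ accepted by tests $q,\dots,r_n$, or "undefined" if there is none.

This costs $O(\ell^{5/2})=O(\log^{12.5}n)$ operations per position.

With probability $1-O(n^{-\infty})$, the translates of $\mathcal G_r$ hold at all $n$ cells, for all $r\ge r_n$. Consecutive values of $\phi$ then differ by at most $\ell$. Induction gives $|c(a)-\phi(a)|\le2\ell$, and hence $\hat b(a)=b(a)$, outside the last $\log^8n$ cells.

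Each statistic below is a sum over positions, with summands bounded by a power of $\log n$. Its observed version therefore differs from its stationary version by at most a power of $\log n$ in every $L^p$. We use this without further comment.

### A.3 Separation at the parametric rate

Let $\Psi_{j_0}$ be the finite part of $\Psi$ with $i,j\le j_0$. It is smooth by Lemma 4. For all large $j_0$,
$$\operatorname{dist}(\theta,\theta_0)\le C|\Psi_{j_0}(\theta)-\Psi_{j_0}(\theta_0)|\qquad(\theta\in\Theta').\tag{5}$$
Otherwise there would be points $\theta_j$ with $|\Psi_j(\theta_j)-\Psi_j(\theta_0)|<\operatorname{dist}(\theta_j,\theta_0)/j$. By compactness and injectivity, $\theta_j\to\theta_0$. Any limit of the unit vectors along $\theta_j-\theta_0$ would then lie in the kernel of the differential, contradicting (C4).

**Lemma 6.** *There are statistics $T_n(Y^n)$ and a map $m$ such that, for all $\theta\in\Theta'$ and $p\ge2$,*
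$$\|T_n-m(\theta)\|_{L^p(\mathbb P_\theta)}\le C_p/\sqrt n,\qquad|m(\theta)-m(\theta_0)|\ge c\operatorname{dist}(\theta,\theta_0).$$

*Proof.* Fix $j_0$ as in (5), and take $W\ge j_0$. Estimate the coordinates $\kappa\pi_\sigma$ by the letter counts of sequence 1, divided by $n$.

Let $\pi^0$ be the true letter distribution, and put $\xi_\sigma(\cdot)=\mathbf 1\{\cdot=\sigma\}-\pi^0_\sigma$. For the other two kinds of coordinate of $\Psi_{j_0}$, use respectively
$$F(a,b)=\sum_{|h|\le4W}\xi_\sigma(x_a)\,\xi_{\sigma'}(x'_{b+h}),$$
$$F(a,b)=\sum_{|h|\le4W}\xi_{\sigma_*}(x_a)\,\xi_{\sigma_*}(x_{a+i})\,\xi_{\sigma_*}(x'_{b+h})\,\xi_{\sigma_*}(x'_{b+h+j}).$$
The corresponding coordinate of $T_n$ is $n^{-1}\sum_aF(a,\hat b(a))$, with undefined terms omitted.

Let $X$ be the sum of $F(a,b(a))$ over cell 0, and let $\mathbb E_\theta X$ be the corresponding coordinate of $m(\theta)$. Replacing $b$ by $b_r$ and multiplying by $\mathbf 1_{\mathcal E_r}$ gives a function of cells $-R_r,\dots,R_r$. Since $|F|\le9W$, (4) shows that $X$ has reach $R_q$, with constants independent of $q$. Lemma 4 gives the first assertion.

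To compute the mean, define $X^\circ$ in the same way, with three changes: use $b_q(a)$, replace an undefined anchor by $\phi(a)$, and multiply by $\mathbf 1_{\mathcal E_q}$. Condition on a pattern in $\mathcal E_q$. The anchor used for $a$ then depends only on letters of $x$ from position $a+10W$ onward, and letters of $x'$ from position $\phi(a)+8W$ onward. By (3), these are independent of all the letters that $F$ can read.

Centering at $\pi$ instead of $\pi^0$ changes $F$ by $O(W|\pi-\pi^0|)$. With that centering, a product has mean zero unless each of its letters is matched to another letter of the product. Since matches preserve order, this requires $a\sim b+h$, and in the second case also $a+i\sim b+h+j$. The partner of $a$, if it exists, lies in the range of summation by (3).

Let $X^*$ count the positions in cell 0 that begin such a configuration. Its mean is $\rho_0$ or $\rho_{ij}$. Let $\Gamma_*$ denote $\Gamma(\sigma,\sigma')$ or $\Gamma(\sigma_*,\sigma_*)^2$, as appropriate. We have shown that
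$$\mathbb E_\theta X=\Gamma_*\mathbb E_\theta X^*+O(W|\pi-\pi^0|)+e(\theta),\tag{6}$$
where
$$e(\theta)=\mathbb E_\theta(X-X^\circ)-\Gamma_*\mathbb E_\theta(X^*\mathbf 1_{\mathcal E_q^c}).$$
The first term of (6) is the required coordinate of $\Psi$.

Both random variables in $e$ have reach $R_q$ and $L^2$ norm at most $Ce^{-cW^{1/4}}$. Hence $|e|\le Ce^{-cW^{1/4}}$, and Lemma 4 gives $|\nabla e|\le C/W$. Use the gradient bound in a fixed ball around $\theta_0$, and the uniform bound outside it. Together with (5), this gives
$$\operatorname{dist}(\theta,\theta_0)\le C\Big(|m(\theta)-m(\theta_0)|+W|\pi-\pi^0|+W^{-1}\operatorname{dist}(\theta,\theta_0)\Big),$$
with $C$ independent of $q$. Fix $q$ large enough to absorb the last term. The letter counts give $|\pi-\pi^0|\le C|m(\theta)-m(\theta_0)|$, and the second assertion follows. $\square$

## B Proof of the Calibration Theorem

Unless marked otherwise, probabilities are under $\theta_0$. Let $Z_n(h)$ be the likelihood ratio in Theorem 1(a).

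**The score is nearly additive.** Partition $[0,n)$ into intervals of lengths $s_i$, and reveal the tuple of strings generated by each. The score $S^{\rm cut}$ of these data is the sum of the independent scores of the pieces.

The score of any function of the complete data is the conditional mean of the complete-data score. Hence $S^n=\mathbb E[S^{\rm cut}\mid Y^n]$, and
$$\operatorname{Cov}(S^{\rm cut}-S^n)=\sum_iJ(s_i)-J(n).\tag{7}$$
This also holds for real $n$. For the same reason, (1) gives $\|S^{\rm cut}\|_p\le C_p\sqrt n$ for every partition, and $|J(s)|\le Cs$.

By (7), $v^\top J(s)v$ is subadditive for each vector $v$. So $J(s)/s$ converges to a matrix $I$, and
$$\epsilon_s^2:=\operatorname{tr}(J(s)/s-I)\longrightarrow0.$$
If all pieces have length $s$, apart from at most two shorter ones, then
$$\|S^{\rm cut}-S^n\|_2=(\epsilon_s+o(1))\sqrt n.\tag{8}$$
Apply the central limit theorem to the pieces, and then let $s\to\infty$. This gives $\Delta_n\Rightarrow\mathcal N(0,I)$.

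**The expansion at a fixed $h$.** For fixed $s$, the probabilities $p^s_\theta$ are smooth, with constant support on the true topology. Their Fisher information is continuous, because the fourth moments of the score are locally bounded. These conditions imply the usual quadratic expansion for i.i.d. observations [16, Lemma 7.6 and Theorem 7.2]. The likelihood ratio of the cut data is thus
$$Z^{\rm cut}=\exp\Big(h^\top S^{\rm cut}/\sqrt n-h^\top J(s)h/(2s)+o_P(1)\Big).$$

Put $\Lambda_n(h)=\exp(h^\top\Delta_n-h^\top Ih/2)$. By (8), if $s$ grows sufficiently slowly with $n$, then $Z^{\rm cut}-\Lambda_n\to0$ in probability. The variables $Z^{\rm cut}$ are nonnegative with mean one, and their limit law has mean one. They are therefore uniformly integrable.

Now $Z_n=\mathbb E[Z^{\rm cut}\mid Y^n]$, and $\Lambda_n$ is a function of $Y^n$. For every $M$, it follows that
$$\mathbb E|Z_n-\Lambda_n\wedge M|\le\mathbb E(Z^{\rm cut}-M)_++\mathbb E|Z^{\rm cut}\wedge M-\Lambda_n\wedge M|.$$
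Letting $n\to\infty$ and then $M\to\infty$ shows that $Z_n(h)-\Lambda_n(h)\to0$ in probability.

**Uniformity.** A smooth function on the unit cube satisfies
$$\sup|f|\le\sum_{\gamma\in\{0,1\}^d}\int|\partial^\gamma f|,$$
by iteration of the one-dimensional inequality. Rescale this to a cube $\mathcal Q\subset\Theta'$ of side $n^{-1/2}$, and apply (1) and Cauchy–Schwarz. For any set $A$ of data and any $\gamma$, we obtain
$$\sum_{y\in A}\sup_{\theta\in\mathcal Q}n^{-|\gamma|/2}|\partial^\gamma p^n_\theta(y)|\le C_\gamma\sup_{\theta\in\mathcal Q}\mathbb P_\theta(A)^{1/2}.\tag{9}$$

Take $A$ to be the whole space. Then $Z_n$ and its first two derivatives are bounded in probability, in supremum norm on bounded sets. The same is true of $\Lambda_n$, its derivatives and $1/\Lambda_n$. Pointwise convergence therefore improves to convergence in $C^1$. This proves the expansion in (a), and also shows that, uniformly on bounded sets,
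$$\nabla\log Z_n(h)=\Delta_n-Ih+o_P(1).\tag{10}$$

**Nondegeneracy.** With $c$ from Lemma 6, let
$$A_M=\{|T_n-m(\theta_0)|\le cM/(2\sqrt n)\}.$$
Then $\mathbb P_{\theta_0}(A_M^c)\le C/M^2$. Whenever $\sqrt n\operatorname{dist}(\theta,\theta_0)\ge M$, we also have
$$\mathbb P_\theta(A_M)\le C_p\big(\sqrt n\operatorname{dist}(\theta,\theta_0)\big)^{-p}.\tag{11}$$

Suppose $v^\top Iv=0$ for a unit vector $v$. Then $Z_n(Mv)\to1$ in probability, and hence in $L^1$. The laws at $\theta_0$ and $\theta_0+Mv/\sqrt n$ would merge in total variation. For large $M$, the event $A_M$ rules this out. So $I$ is positive definite.

**Tails.** Cover $\Theta$ by grid cubes of side $n^{-1/2}$. Call a cube *far* if its distance from $\theta_0$ is at least $M/\sqrt n$. By (9) and (11), with $p$ large,
$$\mathbb E\Big[\mathbf 1_{A_M}\sum_{\mathcal Q\text{ far}}\ \sup_{\theta\in\mathcal Q}\frac{p^n_\theta(Y^n)}{p^n_{\theta_0}(Y^n)}\Big]\le\frac CM+o(1).\tag{12}$$
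The cubes on wrong topologies contribute $O(n^{-\infty})$.

By (12), $\hat\theta$ has the true topology with probability tending to one, and $\sqrt n(\hat\theta-\theta_0)$ is tight. Maximizing the uniform expansion in (a) gives (b).

Let $\varpi$ be the prior density, extended by zero. The expansion on bounded sets, together with (12), gives
$$\int\big|Z_n(h)\,\varpi(\theta_0+h/\sqrt n)-\Lambda_n(h)\,\varpi(\theta_0)\big|\,dh\longrightarrow0$$
in probability. On this scale, wrong topologies contribute $O_P(n^{-m})$ for every $m$. The integral of $\Lambda_n$ is bounded below, and $\Lambda_n$ normalizes to the density of $\mathcal N(I^{-1}\Delta_n,I^{-1})$. With (b), this proves (c). $\square$

## C Proofs for the Algorithm

Write $g=g_{\theta_0}$ and $L_0=L_{\theta_0}$, and put
$$\tilde S^j=S^j-Ie_1\big(|Y^j_1|-\kappa_0j\big).$$
We first show that small errors at the ends of a window hardly affect its score.

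**Lemma 7.** *For fixed tuples $u,u'$ of nonempty strings, concatenated row by row with $Y^j$,*
$$g(uY^ju')=\tilde S^j+o_P(\sqrt j).$$

*Proof.* The law $p^s_\theta$ depends on $s$ and $\kappa$ only through $s\kappa$. So $g(Y^j)$ is the gradient of $\log p^j_\theta(Y^j)$ at $\theta_0+(|Y_1^j|/j-\kappa_0)e_1$, up to a factor $1+o_P(1)$ in its first coordinate. By (10), $g(Y^j)=\tilde S^j+o_P(\sqrt j)$.

Apply this to $j+2$ cells. By (7), their score differs from that of the middle $j$ cells by $o_P(\sqrt j)$. Now condition on the two outer cells producing $u$ and $u'$. By (C2), this event has a fixed positive probability, so conditioning preserves convergence in probability. It does not change the law of the middle cells. $\square$

For fixed $q$ and $K$, the stationary window counts per cell have finite reach, by (4). Let $\mathbf f(\theta)$ be their mean, with last coordinate $\kappa$. By Lemma 4, $\mathbf f$ is smooth, and uniformly over $\Theta'$,
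$$\|\mathbf f_n-\mathbf f(\theta)\|_2=O(n^{-1/2}),\qquad \mathbb E_\theta\mathbf f_n=\mathbf f(\theta)+o(n^{-1/2}).\tag{13}$$

**Lemma 8.** *We have*
$$\lim_{q\to\infty}\limsup_{K\to\infty}\limsup_{n\to\infty}\big\|\sqrt n\,L_0(\mathbf f_n-\mathbf f(\theta_0))-\Delta_n\big\|_2=0.$$

*Proof.* Let $\nu_i$ be the length of sequence 1 in cell $i$. Fix an integer $s$, and let $S^s_i$ be the score of the strings generated by cells $i,\dots,i+s-1$. Define
$$H_i=S^s_i/s-Ie_1(\nu_i-\kappa_0),\qquad H[i,j)=H_i+\dots+H_{j-1}.$$

Averaging (8) over the $s$ shifts of the partition gives
$$\|H[0,j)-\tilde S^j\|_2\le(\epsilon_s+o(1))\sqrt j.$$
Both variables have $L^8$ norm at most $(C+o(1))\sqrt j$, with $C$ independent of $s$. By interpolation, their difference has $L^4$ norm at most $(C\epsilon_s^{1/3}+o(1))\sqrt j$.

Form the windows using the stationary anchors. Let $i(a)$ be the cell containing position $a$, and put
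$$D(a,a')=\chi\big(g(V(a,a'))\big)-H[i(a),i(a')),$$
$$X=\sum_{a\in\text{cell }0}\ \frac1K\sum_{k=K}^{2K-1}\frac{D(a,a+k)}k .$$
Here the term involving $\chi$ is zero when the window is undefined or lies outside $\mathcal V$.

For each $k$, every cell belongs to $[i(a),i(a+k))$ for exactly $k$ positions $a$. So the terms involving $H$ in $\sum_{i=0}^{n-1}X_i$ add up to $H[0,n)$, apart from end effects whose $L^2$ norm is bounded in $n$. Up to negligible end effects, the terms involving $\chi$ add up to $n$ times the first sum in $L_0\mathbf f_n$. It remains to show that $\sum_iX_i$ has small fluctuations.

Let $D_j$ be the maximum of $|D(a,a')|$ over $a$ in cell 0 and $a'$ in cell $j$ with $K\le a'-a<2K$. Set $D_j=0$ if there is no such pair. Cauchy–Schwarz gives
$$K\,\mathbb E|X|^2\le K^{-2}\sum_{j\ge0}\mathbb E[\nu_0^2\nu_jD_j^2]\le CK^{-2}\sum_{j\ge0}\|D_j\|_4^2.\tag{14}$$
By Bernstein's inequality, the indices outside $[K/(2\kappa_0),3K/\kappa_0]$ contribute $o(1)$.

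Take $j$ in this interval. Let $\mathcal G$ be the event that all the $\mathcal G_r$ with $r\ge q$ hold at cells 0 and $j$, for every pair $(1,v)$. Then $\mathbb P(\mathcal G^c)\le Ce^{-cW^{1/4}}$.

On $\mathcal G$, all the relevant anchors lie within $2W$ of $\phi$. Suppose also that every row has more than $2W$ letters in cells $1,\dots,i_0-1$, and again in cells $j-i_0,\dots,j-1$. Each window in the definition of $D_j$ then has the form $uY'u'$. Here $Y'$ is generated by cells $i_0,\dots,j-i_0-1$, and $u,u'$ have nonempty rows.

For large fixed $i_0$, this extra condition has probability arbitrarily close to one. The lengths of $u$ and $u'$ are tight, uniformly in $j$. We may therefore apply Lemma 7 with a union bound over finitely many pairs $(u,u')$, and use (7) to restore the omitted cells. It follows that, on $\mathcal G$,
$$g(V(a,a'))=\tilde S^j+o_P(\sqrt K),$$
simultaneously for all these windows. Their row lengths are $a'-a+o_P(K)$, so they lie in $\mathcal V$ except with probability $o(1)$.

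The map $\chi$ is 1-Lipschitz and bounded by $CW\sqrt K$. It also satisfies $|\chi(z)-z|\le|z|^2/(W\sqrt K)$. Writing $H=H[0,j)$, we obtain
$$\begin{aligned}\|D_j\|_4&\le\|\tilde S^j-H\|_4+\|\chi(H)-H\|_4+\|(CW\sqrt K+|H|)\mathbf 1_{\mathcal G^c}\|_4+o(\sqrt K)\\&\le C\sqrt K\big(\epsilon_s^{1/3}+W^{-1}+o(1)\big),\end{aligned}$$
with $C$ independent of $s$ and $q$. By (14),
$$\limsup_{K\to\infty}\sqrt K\,\|X\|_2\le C(\epsilon_s^{1/3}+W^{-1}).$$

For fixed $s,q$ and large $K$, the variable $X$ has reach $CK$, with constants independent of $K$. Indeed, when $R\ge CK$, cells $1,\dots,R/2$ contain $2K$ letters of sequence 1 except with probability $e^{-cR}$. By (4), the anchors there can be replaced by $b_r$, where $r$ is the largest level with $R_r\le R/4$. Lemma 4 therefore gives
$$\limsup_{K\to\infty}\limsup_{n\to\infty}\ n^{-1/2}\Big\|\sum_{i=0}^{n-1}(X_i-\mathbb EX)\Big\|_2\le C(\epsilon_s^{1/3}+W^{-1}).$$

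So the centered sum of the $\chi$ terms approximates $\tilde S^n$. Finally, $I_K(\theta_0)\to I$, by the fourth moment bound on the score and the fact that $\mathbb P(Y^{K/\kappa_0}\notin\mathcal V)\to0$. The last term of $L_0$ thus supplies $S^n-\tilde S^n$, up to a vanishing error. Letting $s\to\infty$ and $q\to\infty$ proves the lemma. $\square$

**The pilot.** Compute the statistic of Lemma 6 with $j_0=K$, with base level $r_n$, and with the empirical letter frequencies in place of $\pi^0$. Call it $T_n^*$.

For this statistic the band width and the reach are powers of $\log n$. The error $e$ in (6) is $O(n^{-\infty})$, and changing the centering costs only a power of $\log n$ times the error in the letter frequencies. Lemma 4 therefore gives, uniformly over $\Theta'$,
$$\mathbb P_\theta\big(|T_n^*-\Psi_K(\theta)|>n^{-0.45}\big)=O(n^{-\infty}).$$

Cover $\Theta$ by small grid cubes inside $\Theta'$. At side length $\delta$, simulate one data set of size $n$ at the center of each remaining cube. Discard the cube if the simulated and observed values of $T_n^*$ differ by more than $\delta\log\log n$. Halve the side length and repeat, as long as $\delta\ge n^{-0.45}$.

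With probability tending to one, a cube containing $\theta_0$ always survives. For large $K$, (5) shows that all survivors lie within $C\delta\log\log n$ of $\theta_0$. Each round therefore needs $O((\log\log n)^d)$ simulations. Let $\tilde\theta$ be the center of any final survivor. Its distance from $\theta_0$ is $O_P(n^{-0.4})$.

*Proof of Theorem 3.* Given $\eta>0$, choose $q$ and $K$ so that the limit superior over $n$ in Lemma 8, and also $|I_K(\theta_0)-I|$, are less than $\eta$. Let $D_0$ be the Jacobian of $\mathbf f$ at $\theta_0$. By (13),
$$L_0D_0h=\lim_n\mathbb E\big[Z_n(h)\sqrt n\,L_0(\mathbf f_n-\mathbf f(\theta_0))\big].$$
Jensen's inequality and (C1) give
$$\mathbb EZ_n(h)^2\le\exp\Big(n\int(w_{\theta_0+h/\sqrt n}-w_{\theta_0})^2/w_{\theta_0}\Big)=O(1).$$
Since $\Delta_n$ is bounded in $L^4$, Theorem 1(a) implies $\mathbb E[Z_n(h)\Delta_n]\to Ih$. Hence $L_0D_0=I+O(\eta)$, with a constant independent of $q$ and $K$. In particular, this matrix is invertible for small $\eta$.

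Estimate each probability in Step 4 from $n$ short simulations, and each gradient by differences with step $n^{-1/4}$. Then $\hat L\to L_0$ and $\hat I\to I_K(\theta_0)$ in probability. By (13) and smoothness,
$$\hat D=D_0+O_P(n^{-1/4}),\qquad\mathbf f^{\rm sim}=\mathbf f(\theta_0)+D_0(\tilde\theta-\theta_0)+o_P(n^{-1/2}).$$
Substitution in Step 5 cancels the pilot error and leaves
$$\sqrt n(\check\theta-\theta_0)=(L_0D_0)^{-1}\sqrt n\,L_0(\mathbf f_n-\mathbf f(\theta_0))+o_P(1).$$

The main term is within $O(\eta)$ of $I^{-1}\Delta_n$ in $L^2$. For small $\eta$, the first two assertions follow from Theorem 1(b) and (c), Markov's inequality, and the continuity of Gaussian laws in total variation.

The simulations have total length $O(n\log^2n)$. Scanning and counting cost $O(\log^{12.5}n)$ operations per position, which gives the last assertion. $\square$

## D Proof of Regularity for the Two Models

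In both models, indels are independent of letters, and distinct homology paths carry independent stationary substitution processes. This gives the law of the letters required in (C3). We will compute $\rho_0=\kappa\alpha$, where $\alpha>0$ is the probability that a character survives for time $t=t_{uv}$.

For (C4), note that $\Psi$ determines $\kappa$, $\pi$ and the matrix
$$M_{ij}=\kappa\rho_{ij}/\rho_0^2 .$$
It suffices to show that $M$ determines the indel rates multiplied by $t$, and that the same holds for differentials.

Indeed, these products give $\alpha$, and hence $\Gamma$ and $e^{tQ}$. The last matrix has positive eigenvalues, so its principal logarithm is a smooth function of it and equals $tQ$. The normalization of $Q$ then gives $t$, $Q$ and the indel rates. Finally, the distances $t_{uv}$ determine the topology, and on a fixed topology they are an injective linear function of the branch lengths [21].

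### D.1 The PIP

There are finitely many nonempty columns, and each has a smooth positive intensity. Each leaf has mean length $\lambda/\mu$ [1, Proposition 2]. This gives (C1) and (C2).

For a pair of leaves, put $\alpha=e^{-\mu t}$. Matches have intensity $\kappa\alpha$, and each of the two kinds of unmatched letter has intensity $\kappa(1-\alpha)$. The next column visible to the pair is thus a match with probability $\alpha/(2-\alpha)$. So $M_{11}=1/(2-\alpha)$, which determines $\mu t$ smoothly.

### D.2 The long indel model

**Zones and their tails.** Assign each inserted character to the family of the character that inserted it. Deletions act only to the right, so the families of any initial segment evolve autonomously.

The event that a given root character is the first conserved one after the initial character involves only clocks to its left and its own deletion clocks. On that event, no deletion crosses it. The process therefore starts afresh there, and the zones are i.i.d.

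Run the edges one at a time in preorder, for a total time $T=\|\tau\|$. Let $Z_t$ count those of the root characters $2,\dots,m+1$ that have not yet been deleted anywhere. Let $Z'_t$ count all the characters that have appeared so far in the families of root characters $1,\dots,m+1$.

Deletions of length $k$ lower $Z$ by at most $k$, and do so at rate at most $k\mu_kZ$. The variable $Z'$ increases by $k$ at rate at most $\mu_kZ'$. For small $h$, we have $\sum_kk\mu_k(e^{hk}-1)\le Ch$. Hence, for a small fixed $h$,
$$\exp\big(-he^{-C(T-t)}Z_t\big)\qquad\text{and}\qquad\exp\big(he^{-Ct}Z'_t\big)$$
are supermartingales. It follows that $\mathbb P(Z_T=0)\le e^{-cm}$, and that $\mathbb P(Z'_T>C'm)\le e^{-cm}$ for large $C'$.

Define the size of a zone as the number of characters that ever belong to it. The two bounds show that the size has exponential tails, locally uniformly in $\theta$.

**Conditions (C1) and (C2).** Record a zone by its indel events, their times rescaled to $[0,1]$ on each edge, and its letters at the vertices. Let $n_e(s)$ be its length on edge $e$ at rescaled time $s$, and put $\bar\mu=\sum_k\mu_k$. Its density is
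$$\prod_{\text{events}}(t_e\mu_k)\ \exp\Big(-2\bar\mu\sum_et_e\int_0^1n_e(s)\,ds\Big),$$
multiplied by $O(|\beta|)$ entries of $\pi$ and of the matrices $e^{t_eQ}$. The event lengths sum to $O(|\beta|)$, and $|\partial^\gamma\log\mu_k|\le C_\gamma k$. This gives the derivative bounds in (C1). It also shows that the mean root length, which normalizes $w_\theta$, is smooth.

The number of descendants of an initial segment has bounded drift, since insertions and deletions cancel apart from end effects of order $\sum_kk^2\mu_k$. So $m$ root characters have $m+O(1)$ descendants on average at every vertex. The law of large numbers for zones, with uniform integrability from the bound on $Z'$, shows that all vertices have the same mean zone length.

Any tuple of nonempty strings can be produced by one zone, with the first letters homologous and all other letters unmatched. This proves (C2).

**The matrix $M$.** Given that a character survives, its distance $i$ to a marked character on its right is a Markov chain. The chain moves to $i+k$ at rate $i\mu_k$, and to $i-k$ at rate $(i-k)_+\mu_k$. It is killed at rate $\sum_k\mu_k\min(k,i)$, when the marked character is deleted. Its rate matrix is symmetric:
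$$G_{i,i+k}=G_{i+k,i}=i\mu_k,\qquad G_{ii}=-2i\bar\mu .$$

The chain does not explode. Its transition matrices $U_t$ are therefore limits of those of the chains killed outside $\{1,\dots,m\}$, and so are symmetric and substochastic. They form a strongly continuous self-adjoint contraction semigroup on $\ell^2$. Comparison with the pure insertion process gives, for bounded $t$,
$$\sum_jU_t(i,j)\,j^p\le C_p\,i^p.\tag{15}$$

Put $\mu_*=\sum_kk\mu_k$. As the position of a character tends to infinity, the probability that it survives for time $t$ tends to $e^{-\mu_*t}$.

Let two leaves be at distances $t_1$ and $t_2$ from their most recent common ancestor, and put $t=t_1+t_2$. Matches are the characters of that ancestor that survive on both paths. Summing over the ancestral distance between two such characters, and applying the law of large numbers, gives
$$\rho_0=\kappa e^{-\mu_*t},\qquad\rho_{ij}=\rho_0\sum_hU_{t_1}(h,i)U_{t_2}(h,j)=\rho_0\,U_t(i,j).$$
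Thus $M=M_1$, where $M_s=e^{st\mu_*}U_{st}$ is the semigroup with matrix generator $A=t(G+\mu_*\mathrm{Id})$.

**Injectivity.** By the spectral theorem, $M$ is positive and injective, and $M_s=M^s$. So $M$ determines every $M_s$. Differentiating at $s=0$ gives $A_{1,1+k}=t\mu_k$.

**Injectivity of the differential.** Let a dot denote a directional derivative in the parameters, and suppose $\dot M=0$. We work on the space of rapidly decreasing sequences. The operators $A$ and $\dot A$ act continuously on this space, and so does $M_s$, by (15). Kolmogorov's equations therefore give Duhamel's formula,
$$0=\dot M=\int_0^1M_s\dot AM_{1-s}\,ds.$$
Taking the commutator with $A$ turns the integrand into its derivative in $s$. Hence $M\dot A=\dot AM$.

Since $\dot A$ is symmetric, it follows that
$$\langle P(M)f,\dot Af'\rangle=\langle\dot Af,P(M)f'\rangle$$
for all polynomials $P$ and all rapidly decreasing $f,f'$. Each $M^s$ is a norm limit of polynomials in $M$, so $\dot A$ commutes with every $M_s$.

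Duhamel's formula now reads $M\dot A=0$. Since $M$ is injective, $\dot A=0$, and the derivative of every $t\mu_k$ vanishes. This proves (C4), and with it Proposition 2. $\square$
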